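# Sequential Monte Carlo Tracking of a Planar Constant-Velocity Target Diverges for a Generic Squared-Norm Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo minimization (SMCM) tracks a target by selecting random samples according to a cost chosen by the user. It is known to converge over a finite horizon as the number of particles $M$ grows. We study fixed $M$ and an infinite horizon, for the constant-velocity model in the plane. We assume position measurements, i.i.d. noise with finite moments, isotropic Gaussian propagation, multinomial selection, and a marginal cost equal to a squared norm of the residual.

For an open and dense set of norms, and for every $M\ge2$, the state error tends to infinity almost surely. With positive probability it grows like $t^2$, faster than if the data were ignored. The correctly specified bootstrap filter is a special case. Quadratic costs are exceptional: with one sensor and $M$ above an explicit bound, the error has a limit law. Yet two Gaussian sensors that report at random, with unequal probabilities, cause divergence for almost every pair of nearly isotropic covariances.

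## 1. INTRODUCTION

Consider a target that moves in the plane with nearly constant velocity and whose position is measured in noise:

$$x_t=Ax_{t-1}+u_t,\qquad A(r,v)=(r+v,v),\tag{1}$$

$$y_t=r_t+m_t.\tag{2}$$

The state $x_t=(r_t,v_t)\in\mathbb R^2\times\mathbb R^2$ consists of position and velocity, and $u_t,m_t$ are noise terms. This is an easy estimation problem, since even $(y_t,y_t-y_{t-1})$ has bounded mean square error.

SMCM [14] generalizes the bootstrap particle filter [9] by replacing the likelihood with a cost. Míguez [14] proved that the particles approach the minimizers of the marginal cost from any initial distance, if the propagation densities are wide enough and the numbers of particles are large enough for the given horizon. Further finite-horizon results appear in [15, 16]. A tracker, however, must run indefinitely with a fixed number $M$ of particles. The experiment in [14] uses the motion model (1) with a fixed $M$, and recovers from a poor initialization. It suggests that any sensible cost gives a stable tracker once $M$ is large.

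The theory of particle filters does not settle this question. Time-uniform convergence is classical under strong mixing [7]. Van Handel [11] obtained time-average consistency for ergodic signals, assuming that the particles are tight. Del Moral, Gerber and Jasra [6] proved time-uniform rates for time-homogeneous models under a drift condition on the free dynamics, which (1) does not satisfy. Del Moral and Gerber [5] allow unstable dynamics, but their number of particles grows with the horizon. The closest negative result known to us is that of Caffarel, Del Moral and de Montella [4], where a transient free evolution makes diffusion Monte Carlo estimates blow up.

We show that the suggestion is false for most costs of the form $N(y_t-r)^2$, where $N$ is a norm, and that selection itself drives the instability. Under the assumptions of Section 2 we prove the following.

- For an open and dense set of norms, the state error diverges almost surely for every $M\ge2$ (Theorem 1). The set does not depend on $M$, on the noise laws or on the tuning of the algorithm.
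- For one sensor with a quadratic cost, the error converges in distribution when $M$ exceeds an explicit bound (Theorem 2).
- Divergence is also generic among smooth perturbations of the Euclidean norm, and among pairs of nearly isotropic Gaussian sensors used with unequal probabilities (Theorem 3).

Several ingredients come from elsewhere. The mean displacement of the best of $M$ Gaussian samples is standard in evolution strategies [3]. Non-conservative positional forces are studied in [2], and attractors of reversible systems in [17]. Deducing transience from a deterministic scaling limit follows [12], and the energy in Theorem 2 is modelled on the modified energies of symplectic integrators [10].

Section 2 specifies the algorithm. Section 3 states the main results, Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2. SEQUENTIAL MONTE CARLO MINIMIZATION

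We allow $J\ge1$ sensors. The measurement $y_t$ comes from a known sensor $j_t$, with $\mathrm{Prob}\{j_t=j\}=\alpha_j>0$. Each sensor has its own norm $N_j$ on $\mathbb R^2$. The Euclidean norm is written $|\cdot|$.

**Assumption 1** *The triples $(u_t,j_t,m_t)$ are i.i.d. and independent of the initial condition and of the random draws of the algorithm. All their moments are finite, and $Eu_t=0$.*

The algorithm is as follows.

1. **Initialization.** Choose any particles $\tilde x_0^{(i)}$ and costs $\tilde C_0^{(i)}$, $i=1,\dots,M$.

2. **Recursive step.**

   (a) **Propagation.** Draw independent standard Gaussian vectors $Z_t^{(i)}\in\mathbb R^2$ and set
   $$x_t^{(i)}=A\tilde x_{t-1}^{(i)}+(\theta Z_t^{(i)},Z_t^{(i)}),\qquad C_t^{(i)}=\lambda\tilde C_{t-1}^{(i)}+N_{j_t}(y_t-r_t^{(i)})^2.$$
   The estimate $\hat x_t$ is the cheapest particle.

   (b) **Selection.** Draw $M$ indices independently from
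   $$\sigma_t(i)\propto b\big(C_t^{(i)}-\min_lC_t^{(l)}\big).$$
   The selected particles and costs become $\tilde x_t^{(i)},\tilde C_t^{(i)}$.

**Assumption 2** *$M\ge2$, $\theta>0$ and $0\le\lambda\le1$. The function $b\ge0$ is non-increasing, $b(0)=1$ and $\sup_z zb(z)<\infty$.*

The variance of the propagation noise has been absorbed into the unit of length. The value $\theta=1/2$ gives the motion model of [14], while $\theta=1$ extrapolates the last two positions of each particle. The selection rule of the experiment in [14] is $b(z)=1/(1+Mz)$. The choice $\lambda=0$, $b(z)=e^{-z/2}$ is the bootstrap filter for noise densities proportional to $\exp(-N_j^2/2)$.

## 3. LONG-TERM BEHAVIOUR OF THE ERROR

### 3.1 Preliminary definitions and results

Let $c_M$ be the expected maximum of $M$ independent standard normal variables. It is positive, and $c_M\sim\sqrt{2\log M}$. Norms are given the topology of uniform convergence on the unit circle.

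For fixed $\alpha_j$, we call $(N_1,\dots,N_J)$ **divergent** if there are $K_1,K_2>0$ such that the following hold for every model and algorithm satisfying Assumptions 1 and 2, and for every initialization:

1. $|\hat x_t-x_t|\to\infty$ almost surely.
2. With positive probability, for all large $t$ and all $i$,
$$K_1c_Mt^2\le|r_t^{(i)}-r_t|\le K_2c_Mt^2.\tag{3}$$

Our criterion for divergence involves a differential equation. Suppose that each $N_j$ is polygonal or is $C^2$ away from the origin. Put $n_j=\nabla N_j/|\nabla N_j|$ and consider

$$\ddot\xi=-F(\xi),\qquad F=\sum_j\alpha_jn_j,\qquad \xi\in\mathbb R^2.\tag{4}$$

The field $F$ is odd and homogeneous of degree zero. It is piecewise $C^1$, with jumps on finitely many *switching rays*. A solution $z=(\xi,\dot\xi)$ is *regular* if $\xi$ avoids the origin and meets these rays only transversally. The flow $\varphi_t$ and the dilations $D_\gamma(\xi,\omega)=(\gamma^2\xi,\gamma\omega)$ satisfy

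$$\varphi_{\gamma t}D_\gamma=D_\gamma\varphi_t.\tag{5}$$

A **spiral** with gain $\gamma>0$ is a regular solution such that $z(T)=-D_\gamma z(0)$ for some $T>0$. We require that $\xi(0)$ lie off the switching rays, and that the directions of the flow and of the dilations be independent at $z(0)$.

Take a two-dimensional section through $z(0)$ transversal to these two directions. Follow a nearby point of the section for a time close to $T$, change its sign, and dilate it back to the section. This defines a return map $\Pi$ that fixes $z(0)$. The eigenvalues of its derivative there are the **multipliers** of the spiral.

**Proposition 1** *If (4) has a spiral with gain $\gamma\ne1$ and non-real multipliers, then every tuple of norms in a neighbourhood of $(N_1,\dots,N_J)$ is divergent.*

The proof is in Appendix B. Far from the target, only the cheapest particle survives, so the error is accelerated by $-c_MF$ on average. Selection retains the direction of the gradient and discards its length. The resulting force need not be conservative, and an orbit around the target can gain or lose energy at each turn.

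Time reversal turns a losing orbit into a gaining one. Conservation of phase-space volume then makes the gaining orbit attracting, up to dilations. The number of particles enters only through the factor $c_M$, which a change of scale removes.

### 3.2 Divergence

**Theorem 1** *Let $J=1$. The divergent norms contain an open and dense subset of the space of all norms on $\mathbb R^2$.*

The proof, in Appendix C, approximates any unit ball by a polygon and bends two opposite edges so as to create a spiral. Two remarks are in order.

- Prediction without measurements has an error of order $t^{3/2}$. On the event (3), using the data is worse than ignoring them.
- The bounds in (3) increase with $M$.

**Corollary 1** *Let the norms be divergent. Suppose that $u_t$ has the law of $(\theta Z,Z)$ and is independent of $(j_t,m_t)$, and that sensor $j$ has noise density proportional to $\exp(-N_j^2/2)$. For every $M\ge2$, the distance between the mean of the bootstrap filter and the mean of the optimal filter tends to infinity in probability.*

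Indeed, the optimal filter has bounded mean square error because $(y_t,y_t-y_{t-1})$ does. The diameter of the particle set is bounded in probability (Appendix A), while $|\hat x_t-x_t|\to\infty$.

### 3.3 Quadratic costs

If $N(\xi)^2=\xi\cdot S\xi$, then $F(\xi)=S\xi/|S\xi|$. This is not a gradient unless $S$ is scalar. Nevertheless, (4) conserves $\frac12\dot\xi\cdot S\dot\xi+|S\xi|$, so every spiral has gain one. Lower-order terms then decide stability.

**Theorem 2** *Let Assumptions 1 and 2 hold, with $J=1$ and $N(\xi)^2=\xi\cdot S\xi$. Let $s_{\min}>0$ be the least eigenvalue of the symmetric matrix $S$, and let $\Gamma$ be the covariance of the velocity component of $u_t$. If*
$$2\theta c_M^2s_{\min}>\operatorname{tr}\big(S(I+\Gamma)\big),\tag{6}$$
*then the law of $\hat x_t-x_t$ converges in total variation to a probability law that does not depend on the initialization.*

See Appendix D for the proof. Condition (6) holds for all large $M$. For $S=\Gamma=I$ and $\theta=1/2$ it reads $c_M>2$. By Theorem 1, arbitrarily small changes of the norm destroy this stability for all $M$ at once.

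## 4. EXAMPLES

Divergence does not depend on corners of the unit ball, on the uniform topology, or on non-Gaussian noise. Let $\phi$ denote the polar angle of $\xi$.

**Theorem 3**

*(a) Let $J=1$ and let $k\ge2$ be an integer. In a ball around zero in the space of $\pi$-periodic $C^k$ functions $\psi$, the norm $|\xi|e^{\psi(\phi)}$ is divergent for an open and dense set of $\psi$. For all small $\varepsilon\ne0$, an example is*
$$N(\xi)=|\xi|\exp\Big(\frac\varepsilon2\sin2\phi+\frac\varepsilon4\sin4\phi\Big).\tag{7}$$

*(b) Let $J=2$, $\alpha_1\ne\alpha_2$ and $N_j(\xi)^2=\xi\cdot S_j\xi$. In a neighbourhood of $(I,I)$, the divergent pairs of symmetric matrices $(S_1,S_2)$ contain an open set of full Lebesgue measure.*

Appendix E contains the proof. Part (b) covers a correctly specified linear Gaussian model with sensor covariances $S_j^{-1}$. For large $M$, the bootstrap filter is stable if either sensor supplies all the measurements. It diverges for every $M\ge2$ when the two sensors share the task.

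## 5. CONCLUSIONS

For the planar constant-velocity model, a convex cost and a large fixed number of particles do not ensure stable tracking. Under Assumptions 1 and 2, a generic squared norm leads to divergence, whereas a single quadratic cost gives stability for large $M$.

The results concern position measurements and do not cover the signal-strength sensors simulated in [14]. We have not estimated the time before the target is lost, which may be very long. We also leave open higher dimensions, and particular norms such as $\ell^p$ with $p\neq2$.

## A. AUXILIARY ESTIMATES

Let $\mathcal F_t$ be the history up to and including the selection at time $t$. Write
$$e_t=\tilde x_t^{(1)}-x_t=(R_t,V_t),\qquad P_t=R_t+V_t,\qquad \eta_t=(\eta_t^r,\eta_t^v)=e_t-Ae_{t-1}.$$

Call $t$ a *collapse time* if all $M$ selected indices point to the cheapest particle. Given everything before the selection, this has probability at least $M^{-M}$. After a collapse, the errors depend on the past only through $e_t$. Unless stated otherwise, time $0$ is a collapse time.

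If the last collapse before $t$ occurred $a$ steps earlier, then $|\eta_t+u_t|$ and the diameter of the particle set are at most $Ca^2$ times the largest $|Z|$ drawn in those steps. Since $a$ has a geometric tail, all moments of $\eta_t$ and of the diameter are bounded uniformly in $t$ and $e_0$.

Let $\rho$ be a large parameter, with $|e_0|\le C\rho^2$ and $t\le\rho^2$. An event is *negligible* if its probability is $O(\rho^{-K})$ for every $K$. As in [8], we write $X\prec Y$ or $X=O_\prec(Y)$ if $\{|X|>\rho^\epsilon Y\}$ is negligible for each $\epsilon>0$, uniformly in $t$ and $e_0$. Constants may depend on $M$.

Thus $\eta_t\prec1$ and $P_t\prec\rho^4$. All variables below have moments polynomial in $\rho$, so negligible events can be ignored in expectations. For adapted events $B_t$ and deterministic weights $0\le w_t\le w$,
$$\sum_tw_t1_{B_t}\prec w+\sum_tw_t\,\mathrm{Prob}\{B_t\mid\mathcal F_{t-1}\}.\tag{8}$$
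This holds because $\exp\sum_t(w_t/w)(1_{B_t}-2\,\mathrm{Prob}\{B_t\mid\mathcal F_{t-1}\})$ is a supermartingale.

**Lemma 1** $\mathrm{Prob}\{t+1\text{ is not a collapse time}\mid\mathcal F_t\}\prec(1+|P_t|)^{-1}$.

*Proof.* Condition also on $(u_{t+1},j_{t+1},m_{t+1})$. The new costs are independent. Each is a constant plus $N(q_i+\theta Z^{(i)})^2$, where $q_i-P_t\prec1$.

The points outside a planar convex set and within distance $h$ of it have standard Gaussian measure at most $Ch$, with $C$ universal [1]. Also, $N(q+\theta Z)\ge N(q)/2$ except with probability $C/|q|$. Hence $N(q+\theta Z)^2$ falls in any given interval of length $l$ with probability at most $C(1+l)/|q|$.

Summing over dyadic lengths up to $|q_i|$ gives, for $i\ne i'$,
$$E\,b\big(|C^{(i)}-C^{(i')}|\big)\le C\log(2+|q_i|)/|q_i|.$$
The probability of no collapse is at most $M$ times the sum of these expectations over pairs. □

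For a unit vector $n$, let $Z_t(n)$ be the draw that minimizes $n\cdot Z_t^{(i)}$. Its component along $n$ is minus a maximum of $M$ standard normals, and its other component is an independent standard normal. Its mean is $-c_Mn$. Its covariance is at most $I$, by the Gaussian Poincaré inequality.

Put $Z^*=\max_i|Z^{(i)}|$. We use the standard limits $Z^*/c_M\to1$ and $n\cdot Z(n)/c_M\to-1$ in $L^2$ as $M\to\infty$. In particular, $K_0=\sup_{M\ge2}EZ^*/c_M$ is finite.

**Lemma 2** *Let $d(\delta)$ be the largest value of $|Z^{(i)}-Z(n)|$ among draws with $n\cdot Z^{(i)}\le n\cdot Z(n)+2\delta Z^*$. Then $\sup_{M\ge2}Ed(\delta)/c_M\to0$ as $\delta\to0$.*

*Proof.* For fixed $M$, use dominated convergence. As $M\to\infty$, the eligible draws divided by $c_M$ approach the cap $\{|z|\le1,\ n\cdot z\le-1+2\delta\}$. Hence $\limsup_MEd(\delta)/c_M=O(\sqrt\delta)$. Monotonicity in $\delta$ gives the uniform statement. □

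## B. PROOF OF PROPOSITION 1

**Part 1: an expanding trap.** The flow preserves volume near a regular solution. Between rays its vector field is divergence free, and at a transversal crossing its derivative is multiplied by a shear that changes only the velocity.

The map $\Psi=-D_{1/\gamma}\varphi_T$ therefore fixes $z(0)$ and has Jacobian determinant $\gamma^{-6}$. Let $\mathbf f=(\dot\xi,-F)$ and $\mathbf s=(2\xi,\dot\xi)$ be the flow and dilation vectors at $z(0)$. By (5),
$$\Psi'\mathbf f=\gamma^{-1}\mathbf f,\qquad\Psi'\mathbf s=\mathbf s-T\gamma^{-1}\mathbf f.$$
The map induced on the quotient by these two vectors is $\Pi'$, so $\det\Pi'=\gamma^{-5}$.

Time reversal inverts the gain and the multipliers, so we may assume $\gamma>1$. The multipliers are complex conjugates and thus have modulus $\gamma^{-5/2}<1$. Choose a small open neighbourhood $\mathcal D$ of $z(0)$ in the section, with $\Pi(\overline{\mathcal D})\subset\mathcal D$. For small $\epsilon$, the open set
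$$O=\{\pm D_\mu\varphi_s\zeta:\ \zeta\in\mathcal D,\ |s|<\epsilon,\ |\mu-1|<\epsilon\}$$
has the following property. From each $z\in\overline O$, a regular solution reaches $D_{\gamma_z}O$ at a time $T_z>0$, for some $\gamma_z>1$.

**Part 2: approximate solutions.** Call $(\xi,\omega)$ a $\delta$-solution if
$$\Big|\xi(s)-\xi(0)-\int_0^s\omega\Big|\le\delta,\qquad\Big|\omega(s)-\omega(0)+\int_0^sa\Big|\le\delta.$$
Here $|a|\le K_0$, and $|a-F(\xi)|\le\delta$ at almost all times at which $\xi$ makes an angle larger than $\delta$ with every switching ray.

Fix a regular solution on $[0,T_z]$. As $\delta\to0$, the $\delta$-solutions that start within $\delta$ of it approach it uniformly, on any initial subinterval on which they are defined. Indeed, by the Arzelà–Ascoli theorem a subsequence converges to a curve with Lipschitz velocity that solves (4) off the rays and the origin. This curve agrees with the regular solution up to the first crossing. Its velocity there is transversal, so it enters the next sector, where uniqueness applies again.

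For each $z\in\overline O$, choose a tube around its solution whose closure avoids $\xi=0$ and whose final cross-section is compactly contained in $D_{\gamma_z}O$. By compactness, there are finitely many tubes and one $\delta>0$ such that every $\delta$-solution starting within $\delta$ of $\overline O$ stays in a tube determined by its starting point.

**Part 3: one half-turn of the algorithm.** Run the algorithm with norms $N_j'$ close to $N_j$, from $e_0\in c_MD_\rho O$. For $t=\lfloor\rho s\rfloor$ put
$$\xi(s)=\frac{P_t}{c_M\rho^2},\qquad\omega(s)=\frac{V_t}{c_M\rho}.$$
Stop at the end of the relevant tube or on leaving it. Before then, $|P_t|$ is of order $\rho^2$. Set $a(s)=-E[\eta^v_{t+1}\mid\mathcal F_t]/c_M$ at collapse times, and $a(s)=F(\xi(s))$ otherwise. Then $|a|\le K_0$.

Let $t$ be a collapse time at which $P_t$ makes an angle larger than $\delta$ with the rays. Outside a negligible event, the new residuals $r^{(i)}_{t+1}-y_{t+1}$ lie in the ball of radius $\rho$ around $P_t$.

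Subgradients of converging convex functions converge uniformly on compact sets where the limit is $C^1$ [18, Theorem 24.5]. Hence, for any $\delta'>0$, all subgradients of $N_j'$ on this ball are within $\delta'|\nabla N_j(P_t)|$ of $\nabla N_j(P_t)$. This requires only that $\rho$ be large and that $N'_j$ lie in a neighbourhood of $N_j$ determined by $\delta$ and $\delta'$.

The cheapest draw is then eligible in Lemma 2, with parameter $\delta'$ and $n=n_{j_{t+1}}(P_t)$. It is selected with probability $1-o(1)$, by Lemma 1. Averaging over the sensor gives $|a-F(\xi)|\le\delta$ for small $\delta'$. By Lemma 2, the choice of $\delta'$, and so of the neighbourhood, is independent of $M$ and of all other parameters.

By Lemma 1 and (8), the number of non-collapse times is $O_\prec(1)$. By Burkholder's inequality, the martingale part of $V_t$ is $O_\prec(\rho^{1/2})$. Also $P_{t+1}-P_t=V_t+O_\prec(1)$. Therefore, outside a negligible event, $(\xi,\omega)$ is a $\delta$-solution and follows the whole tube.

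Waiting for the next collapse changes the rescaled state by $O_\prec(1/\rho)$. So, for large $\rho$, with probability at least $1-1/\rho$ the stage ends in a collapse with error in $c_MD_{\gamma_z\rho}O$, and the particle set has diameter at most $\rho$ throughout.

**Part 4: iteration.** Repeat Part 3 from a large scale $\rho_0$. The ratios $\rho_{l+1}/\rho_l$ belong to a finite subset of $(1,\infty)$. All stages succeed with probability at least $1-\sum_l1/\rho_l\ge1/2$.

During stage $l\ge1$, the elapsed time is comparable to $\rho_l$ and every position error is comparable to $c_M\rho_l^2$. The constants depend only on the tubes. Thus the event $\mathcal E$ that (3) holds eventually occurs. After relaxing $K_1,K_2$ slightly, this remains true whatever the starting time.

The linear map
$$(Z_1,Z_2)\mapsto A(\theta Z_1,Z_1)+(\theta Z_2,Z_2)\tag{9}$$
is invertible. From a collapse with $|e_t|\le h$, two further collapses therefore reach the open set $c_MD_{\rho_0}O$ with probability bounded below. It suffices that the state noise be bounded and that all the draws lie near suitable values. Since a first collapse occurs almost surely, $\mathcal E$ has positive probability from every initialization.

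Moreover, whenever $|\hat x_t-x_t|\le h$, the conditional probability of $\mathcal E$ just before selection is at least some $\epsilon_h>0$. If this happens infinitely often, Lévy's zero–one law forces $\mathcal E$ almost surely, which contradicts (3). So it happens finitely often, for every $h$. □

## C. PROOF OF THEOREM 1

By Proposition 1, it suffices to find, near any norm, a polygonal norm with a spiral of gain different from one and non-real multipliers. In this appendix $\xi=(x,y)$ and $F=(F_x,F_y)$.

**Part 1: a limiting problem.** Let $x(t)=(1-t^2)/2$ and $0<\beta<1$. On $[0,1]$ consider
$$\ddot Y=-\operatorname{sign}(Y)\,1\{|Y|>\beta x(t)\}.\tag{10}$$
For $k>0$ define
$$\Phi\big(Y(0),\dot Y(0)\big)=\Big(Y(1),\ \dot Y(1)-\frac k2Y(1)\Big).$$
We claim that for every large $k$ there are $\beta,w$ with these properties:

- The solution from $(0,w)$ crosses $Y=\pm\beta x$ transversally, and $Y(1)<0$.
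- The second component of $\Phi(0,w)$ is zero.
- The Jacobian $Q=\Phi'(0,w)$ satisfies $Q_{11}Q_{22}=1/2$.

Start from the reference family
$$w=\frac{(1-\tau)^2}2,\qquad\beta=\frac{\tau(1-\tau)}{1+\tau},\qquad\frac14\le\tau\le\frac12.$$
Its solutions are $Y=wt-\frac12(t-\tau)_+^2$. They cross $Y=\beta x$ at time $\tau$, with relative velocity
$$\nu=w+\beta\tau=\frac{(1-\tau)(1+\tau^2)}{2(1+\tau)},$$
and they end with $Y(1)=0$ and $\dot Y(1)=-\nu-\beta$.

For nearby initial data $(Y_0,w)$ and parameter $\beta$, join four arcs with accelerations $0,-1,0,1$. Switch at the roots $t_1\approx\tau$ and $t_2\approx1$ of $Y=\beta x$, and then at the root $t_3\approx1$ of $Y=-\beta x$. On the reference family these roots are simple, with relative velocities $\nu$, $-\nu$ and $-\nu-2\beta$. Hence the value $\mathcal Y$ and slope $\mathcal W$ of the last arc at $t=1$ are analytic in the data. Since $t_3-1=O(t_2-1)$,
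$$\mathcal Y=Y_0+w-\tfrac12(1-t_1)^2+O\big((1-t_2)^2\big)=(t_2-1)(\nu+o(1)).$$
If $\mathcal Y<0$, then $t_2<t_3<1$ and the four arcs form the true solution of (10).

Differentiating $Y_0+wt_1=\beta x(t_1)$ gives, on the reference family,
$$\partial_{Y_0}\mathcal Y=1-\frac{1-\tau}\nu<-1,\qquad\partial_w\mathcal Y=\frac{1-2\tau-\tau^2}{1+\tau^2},\qquad\partial_\beta\mathcal Y=\frac{(1-\tau)x(\tau)}\nu>0.$$

Set $Y_0=0$. For large $k$, the implicit function theorem solves $\mathcal Y=2\mathcal W/k$ for $\beta$ as a continuous function of $w\in[1/8,9/32]$, uniformly close to the reference family. There $\mathcal W<0$, so $\mathcal Y<0$. This gives the first two properties.

The derivative $\partial_w\mathcal Y$ has opposite signs at the two ends of the interval. For large $k$, therefore, $Q_{22}=\partial_w\mathcal W-\frac k2\partial_w\mathcal Y$ takes large values of both signs, while $Q_{11}<-1$. The intermediate value theorem gives the third property.

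**Part 2: a base polygon.** Consider a centrally symmetric polygon with a vertical edge whose interior contains a point $(a,0)$, $a>0$. Define
$$k=\int_{\mathbb R}F_y(x,1)\,dx,\qquad G=\int_{\mathbb R}\big(F_x(x,1)-\operatorname{sign}x\big)\,dx.\tag{11}$$
Both integrands have compact support, and the first is non-negative by convexity. We show that, in suitable orthonormal coordinates, any unit ball can be approximated by such polygons with $k$ arbitrarily large and $G\ne0$.

First approximate it by a smooth symmetric body of positive curvature. Take the $x$-axis through a point farthest from the origin, where the normal is $(1,0)$. Then $F_y(x,1)\ge c/x$ for large $x$, so the first integral in (11) is infinite. Now circumscribe finer and finer symmetric polygons, always using the two vertical tangents. Their normals converge almost everywhere, and Fatou's lemma gives $k\to\infty$.

Let $n^0=(1,0),n^1,\dots,n^L=(-1,0)$ be the successive edge normals on the upper side. Let $\chi_l$ be the ratio $x/y$ at the vertex between edges $l-1$ and $l$. Then
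$$G=-\sum_l\chi_l\,(n_x^{l-1}-n_x^l).$$

Translate edge $1$, and its opposite edge symmetrically. Only $\chi_1$ and $\chi_2$ change, and they are rational functions of the displacement. For a fine polygon $n^1_x\ne0$. The function $\chi_1$ has a pole when the moving line passes through $(a,0)$. The function $\chi_2$ has no pole there, because the line of edge $2$ does not contain $(a,0)$. So $G$ is not constant, and an arbitrarily small displacement makes it nonzero.

**Part 3: bending the edge.** Fix such a polygon, and take $\beta,w$ from Part 1 for its value of $k$. Intersect it with the strips
$$|x\pm\varepsilon y|\le a(1+\varepsilon^2\beta).$$
The right vertical edge is replaced by three edges. The middle one covers $|y|<\varepsilon\beta x$, and its neighbours have normals $(1,\pm\varepsilon)/\sqrt{1+\varepsilon^2}$. The left edge changes symmetrically. The remaining vertices depend analytically on $\varepsilon$ and reduce to the old vertices at $\varepsilon=0$.

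Put $y=\varepsilon Y$ and $\dot y=\varepsilon W$. Use the section $\{x=1/2,\ \dot x=0\}$, with $(Y,W)$ near $(0,w)$. Follow (4) until $\dot x$ vanishes again, at $x=-\gamma^2/2$, and apply $-D_{1/\gamma}$. Call the resulting map $\Pi_\varepsilon$. We check that it extends analytically to $\varepsilon=0$.

In the sectors of the six new edges, $\ddot x$ and $\ddot Y$ are constants analytic in $\varepsilon$. At $\varepsilon=0$ they give $\ddot x=-\operatorname{sign}x$ and equation (10), with $|x|$ in place of $x$.

The other sectors are crossed below the origin, during a time $O(\varepsilon)$ near $t=1$. With $X=x/\varepsilon$ and time divided by $\varepsilon$, the equations of this passage are
$$X'=\dot x,\qquad(\dot x)'=-\varepsilon F_x,\qquad Y'=\varepsilon W,\qquad W'=-F_y.$$
The sector boundaries are $X=\chi_lY$. At $\varepsilon=0$ we have $\dot x=-1$, so they are crossed transversally. By (11), the passage then changes $W$ into $W+k|Y|=W-kY$.

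The solution from Part 1 has its velocity $W$ exactly reversed by this passage, so it continues as $Y(2-t)=Y(t)$. All crossings are transversal, and the implicit function theorem gives the analytic extension. With $\mathcal R=\operatorname{diag}(1,-1)$, time reversal gives
$$\Pi_0=-\mathcal R\,\Phi^{-1}\mathcal R\,\Phi.$$

The map $\Pi_0$ fixes $(0,w)$. Since $\Phi$ preserves area, $\det Q=1$. The derivative of $\Pi_0$ therefore has determinant $1$ and trace
$$-2(Q_{11}Q_{22}+Q_{12}Q_{21})=-2(2Q_{11}Q_{22}-1)=0.$$
Its eigenvalues are $\pm i$. For small $\varepsilon>0$ the fixed point persists, and it gives a spiral with non-real multipliers.

It remains to compute the gain. The quantity $\frac12\dot x^2+|x|$ goes from $1/2$ to $\gamma^2/2$, and its derivative is $-(F_x-\operatorname{sign}x)\dot x$. Outside the passage this derivative is $O(\varepsilon^2)$. During the passage, $y=\varepsilon Y(1)+O(\varepsilon^2)$. Using (11) and the oddness of $F$,
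$$\gamma^2=1-2\varepsilon|Y(1)|\,G+O(\varepsilon^2)\ne1.\qquad\square$$

## D. PROOF OF THEOREM 2

Write $c=c_M$, $n(\xi)=S\xi/|S\xi|$ and $n_t=n(P_t)$, with $n(0)$ any unit vector. Define
$$\zeta_t(n)=(\theta Z_t(n),Z_t(n))-u_t,\qquad\kappa=\theta c^2s_{\min}-\tfrac12\operatorname{tr}(S(I+\Gamma))>0,$$
$$H_t=\tfrac12V_t\cdot SV_t+\tfrac c2\big(|SR_t|+|SP_t|\big).$$
Let $H_0=\rho^2$ and $L=\lfloor\rho^{3/2}\rfloor$. We first prove that
$$EH_L\le H_0-\kappa L+o(L).\tag{12}$$

**Part 1: energy balance.** Stop when $H_t$ leaves $[\rho^2/2,2\rho^2]$. Before then, $|V_t|\le C\rho$ and $|P_t|\le C\rho^2$. Put $a_t=\min(1,\rho/|P_t|)$. We have
$$R_t=P_t-V_t,\qquad R_{t+1}=P_t+\eta^r_{t+1},\qquad P_{t+1}=P_t+V_t+\eta^r_{t+1}+\eta^v_{t+1}.$$
Taylor expansion gives $H_{t+1}-H_t=\Xi_t(\eta_{t+1})+O_\prec(\rho a_t^2)$, where
$$\Xi_t(\eta)=SV_t\cdot(\eta^v+cn_t)+\tfrac12\eta^v\cdot S\eta^v+\tfrac c2Sn_t\cdot(2\eta^r+\eta^v).$$
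Indeed, linearizing the norms in $\eta$ costs $O_\prec(a_t)$, and $a_t\le C\rho a_t^2$. The remaining term is
$$\tfrac c2\big(|S(P_t+V_t)|-|S(P_t-V_t)|\big)-cn_t\cdot SV_t.$$
It is odd in $V_t$ and has no linear part, so it is $O(\rho a_t^2)$.

The mean and covariance of $Z(n)$ give
$$E[\Xi_t(\zeta_{t+1}(n_t))\mid\mathcal F_t]\le\tfrac12\operatorname{tr}(S(I+\Gamma))-\theta c^2n_t\cdot Sn_t\le-\kappa.\tag{13}$$

Call step $t$ *exceptional* if $\eta_{t+1}\ne\zeta_{t+1}(n_t)$. After a collapse, the new costs equal a common constant plus $2\theta|SP_t|\,n_t\cdot Z^{(i)}+O_\prec(1)$. The cheapest draw thus differs from $Z_{t+1}(n_t)$ with probability $O_\prec((1+|P_t|)^{-1})$.

Since $(1+|P_t|)^{-1}\le Ca_t^2$, Lemma 1 and (8) show that a time interval contains $O_\prec(1+\sum a_t^2)$ exceptional steps. Hence
$$H_t-H_0=\sum_{s<t}\Xi_s(\zeta_{s+1}(n_s))+O_\prec\Big(\rho+\rho\sum_{s<t}a_s^2\Big).\tag{14}$$

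For $d\ge\rho$, every time interval of length at most $\rho$ satisfies
$$\#\{t:|P_t|\le d\}\prec d/\rho.\tag{15}$$
This is trivial if $d$ exceeds a small constant times $\rho^2$. Otherwise $|V_t|$ is of order $\rho$ at each visit. For the next $\rho^{1-\epsilon}$ steps the increments of $P$ are $V_t+o(\rho)$, which allows only $O(d/\rho)$ visits. This proves (15).

By dyadic summation, on such an interval,
$$\sum a_t^2\prec1,\qquad\sum a_t^2\,1\{|P_t|>d\}\prec\rho/d.\tag{16}$$
Now (14) and Burkholder's inequality give $H_t-H_0\prec\rho\sqrt L\le\rho^{7/4}$ for $t\le L$. Stopping before $L$ is therefore negligible.

**Part 2: close passages are rare.** Put $\ell=\lfloor\rho^{3/4}\rfloor$, $h=\ell^{3/2}$ and $d=\rho^{25/24}$. Fix $t\in[\ell,L]$ and let $s=t-\ell$. Starting both from $e_s$, define
$$\bar e_{j+1}=A\bar e_j-c(\theta\bar n_j,\bar n_j),\qquad e^\circ_{j+1}=Ae^\circ_j+\zeta_{j+1}(\bar n_j),\qquad\bar n_j=n(\bar P_j).$$
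Here $\bar P$ and $P^\circ$ are the sums of the position and velocity components. Given $\mathcal F_s$, the first path is deterministic and is the mean of the second, whose innovations are independent. Thus $P^\circ_j-\bar P_j\prec h$.

The variable $P^\circ_t$ contains the independent summands $(\theta+i)Z_{t-i+1}(\bar n_{t-i})$, $1\le i\le\ell$. Each $Z(n)$ is a rotation of one fixed law with a smooth, rapidly decaying density. Its characteristic function is therefore bounded in modulus by $(1+c_0|\omega|^2)^{-1}$ for some $c_0>0$. By Fourier inversion, the conditional density of $P^\circ_t$ is at most
$$\int_{\mathbb R^2}(1+c_0\ell^2|\omega|^2/4)^{-\ell/2}\,d\omega\le Ch^{-2}.\tag{17}$$

Let $\Delta=\max_{s\le j\le t}|P_j-P_j^\circ|$. The window contains $O_\prec(1)$ exceptional steps. Also $\mathrm{Prob}\{Z(n)\ne Z(n')\}\le C|n-n'|$, because some pair of draws must change order. By (8),
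$$\Delta\prec\ell+\sum_{j=s}^{t-1}(t-j)\min\Big(1,\frac{h+\Delta}{|P_j|}\Big).$$

Set $U=|P_t|+h$. If $U\le\ell\rho$, the increments of $P$ in the window are $V_t+o(\rho)$, with $|V_t|$ of order $\rho$. Then $|P_j|\ge\rho(t-j)/C$ whenever $t-j\ge CU/\rho$, and
$$\Delta\prec\ell+(U/\rho)^2+(\ell/\rho)(h+\Delta).$$
If $U>\ell\rho$, we use $\Delta\prec\ell^2$ instead. In both cases,
$$\Delta\prec\rho^{-1/4}(|P_t|+h).$$

Outside a negligible event, $|P_t|\le d$ therefore implies $|P^\circ_t|\le2d$ and $|\bar P_t|\le\rho^\epsilon h$. The last event is $\mathcal F_s$-measurable, and it implies $|P_t|\le3\rho^\epsilon h$. By (17), up to a negligible term,
$$\mathrm{Prob}\{|P_t|\le d\}\le C(d/h)^2\,\mathrm{Prob}\{|P_t|\le3\rho^\epsilon h\}.$$

Sum over $t$ using (15), and note that $d^2/(h\rho)$ is of order $\rho^{-1/24}$. Apply (16) to the first $\ell$ steps and to the times with $|P_t|>d$. We obtain
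$$E\sum_{t<L}a_t^2=O\big((L/\rho)\,\rho^{-1/24+2\epsilon}\big).$$
Together with (13) and (14), this proves (12).

**Part 3: recurrence.** Let $T$ be the first collapse time at or after $L$. Then $ET\le L+M^M$ and $H_T-H_L\prec\rho$. So $EH_T\le H_0-\frac\kappa2ET$ whenever $H_0$ exceeds some $h_0$.

The selected particles relative to the target, with their costs relative to the least one, form a Markov chain. Let $\mathcal S$ be its set of collapsed states with $H\le h_0$. Iterating the last inequality bounds the mean hitting time of $\mathcal S$ by $2H_0/\kappa$. Hence $\mathcal S$ is reached almost surely from every state. Its mean return time is bounded, because from $\mathcal S$ the energy at the next collapse has bounded mean.

Start from a bounded set of collapsed states. For two steps, restrict the noise to a bounded set, and require that particle $1$ be cheapest and that a collapse occur. Given the draws of particle $1$, this has probability bounded below, locally uniformly in those draws. Since (9) is invertible, the two-step law dominates a fixed multiple of Lebesgue measure on $\mathcal S$. Inserting one more collapse gives the same for three steps.

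Thus $\mathcal S$ is a small set, and the chain is aperiodic and Harris recurrent with bounded mean return time to $\mathcal S$. Such a chain converges in total variation to a unique invariant probability [13, Theorem 13.0.1]. Finally, $\hat x_{t+1}-x_{t+1}$ is a function of its state and of fresh noise. □

## E. PROOF OF THEOREM 3

**Part 1: nearly circular spirals.** Use polar coordinates $(r,\phi)$, and let $f(\phi),g(\phi)$ be the radial and angular components of $F$. Both are $\pi$-periodic. With $h=r^2\dot\phi>0$, equation (4) reads $\ddot r=h^2/r^3-f$, $\dot h=-rg$. The scale-invariant variables $p=r\dot r/h$ and $q=r^3/h^2$ satisfy
$$p'=1+p^2-qf+pqg,\qquad q'=q(3p+2qg),\tag{18}$$
where primes denote derivatives in $\phi$. Also $r'/r=p$.

For $(f,g)=(1,0)$, the equilibrium $(p,q)=(0,1)$ has the non-real multipliers $e^{\pm i\sqrt3\pi}$ over one period. By the analytic implicit function theorem, for $(f,g)$ uniformly close to $(1,0)$ there is a unique nearby $\pi$-periodic solution, analytic in $(f,g)$. It is a spiral with non-real multipliers.

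Write $\langle\cdot\rangle$ for the average over a period. Since $\langle q'/q\rangle=0$, the gain satisfies
$$\gamma^2=e^{\pi\Lambda},\qquad\Lambda=\langle p\rangle=-\tfrac23\langle qg\rangle.\tag{19}$$

A nonzero analytic function on a connected open set is nonzero on an open dense subset, which has full measure in finite dimension. By Proposition 1, it remains to show that $\Lambda$ does not vanish identically in either family.

**Part 2: one smooth norm.** For $\psi$ small in $C^2$, the function $|\xi|e^{\psi(\phi)}$ is a norm. Write $\psi'=\varepsilon\tau$. Then $f=(1+\varepsilon^2\tau^2)^{-1/2}$ and $g=\varepsilon\tau f$. Expanding $p=\varepsilon p_1+\cdots$ and $q=1+\varepsilon q_1+\varepsilon^2q_2+\cdots$ in (18) gives
$$q_1=-p_1',\qquad p_1''+3p_1=-2\tau,$$
$$q_2''+3q_2=3\big(p_1^2+p_1\tau+\tfrac12\tau^2\big)+(q_1q_1'+2q_1\tau)'.$$

We have $\langle\tau\rangle=\langle q_1\tau\rangle=0$. Integration by parts gives
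$$\langle p_1(q_1q_1'+2q_1\tau)'\rangle=2\langle q_1^2\tau\rangle=\tfrac32\langle p_1^2p_1''\rangle=-\big\langle\tfrac92p_1^3+3p_1^2\tau\big\rangle.$$
Therefore
$$\langle q_2\tau\rangle=-\tfrac12\langle p_1(q_2''+3q_2)\rangle=\tfrac34\langle p_1^3-p_1\tau^2\rangle.$$
By (19),
$$\Lambda=\varepsilon^3\big\langle\tfrac13\tau^3+\tfrac12p_1\tau^2-\tfrac12p_1^3\big\rangle+O(\varepsilon^4).$$

For (7), $\tau=\cos2\phi+\cos4\phi$ and $p_1=2\cos2\phi+\frac2{13}\cos4\phi$. Then $\langle\tau^3\rangle=\frac34$, $\langle p_1\tau^2\rangle=\frac{27}{26}$ and $\langle p_1^3\rangle=\frac6{13}$. Hence $\Lambda=\frac7{13}\varepsilon^3+O(\varepsilon^4)$, which proves (a).

**Part 3: two quadratic norms.** We use two facts about $\Lambda$.

First, if $f$ is even and $g$ is odd about some angle, uniqueness in (18) makes $p$ odd about it. Then $\Lambda=0$.

Second, the linear part $q_1$ of $q-1$ solves $q_1''+3q_1=-3(f-1)+2g'$. On the subspace $\langle g\rangle=0$, equation (19) therefore gives
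$$\Lambda=2\big\langle g\,(\partial_\phi^2+3)^{-1}(f-1)\big\rangle+\text{terms of degree at least three in }(f-1,g).\tag{20}$$
Mixtures of quadratic norms lie in this subspace, since the angular component of each $n_j$ is odd about an axis of $S_j$.

Identify $\mathbb R^2$ with $\mathbb C$. Take $S_j\xi=\xi+\varepsilon\mu_j\bar\xi$, with $\mu_1=\alpha_1^{-1/2}$ and $\mu_2=i\alpha_2^{-1/2}$. Then
$$f+ig=\sum_j\alpha_j(1+\varepsilon\mu_je^{-2i\phi})^{1/2}(1+\varepsilon\bar\mu_je^{2i\phi})^{-1/2}.$$
Put $a=\sum_j\alpha_j\mu_j$ and $a_3=\sum_j\alpha_j|\mu_j|^2\mu_j$. Since $\sum_j\alpha_j\mu_j^2=0$, the expansion through second order is
$$f^\circ=1-\varepsilon^2/2,\qquad g^\circ=\varepsilon\operatorname{Im}(ae^{-2i\phi}).$$
By the first fact, this truncated field has $\Lambda=0$.

The true field differs from it by $O(\varepsilon^3)$, so the higher terms of (20) change by $O(\varepsilon^5)$. The part of $f-f^\circ$ of order $\varepsilon^3$ and frequency two is $\frac14\varepsilon^3\operatorname{Re}(a_3e^{-2i\phi})$. At that frequency, $(\partial_\phi^2+3)^{-1}=-1$. Consequently,
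$$\Lambda=-\frac{\varepsilon^4}4\operatorname{Im}(a\bar a_3)+O(\varepsilon^5)=\frac{\alpha_1-\alpha_2}{4\sqrt{\alpha_1\alpha_2}}\,\varepsilon^4+O(\varepsilon^5),$$
which proves (b). □
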